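# Cyclic Rosters in Two-Stage Robust Nurse Planning: Doubly Exponential Periods, and Undecidability under One Budget Constraint

Claude

*Autonomous unpublished manuscript*

This paper asks whether a cyclic surgery schedule admits an optimal cyclic roster in the two-stage robust nurse planning model of Hashemi Doulabi, Jaillet, Pesant, and Rousseau. The criterion is the long-run worst-case cost per cycle, staffing levels are integer, and the cycle length is part of the input. When patients take their local scenarios independently, an optimal cyclic roster exists. We show that its least period can be doubly exponential in the number of patients carried from one cycle to the next, and that deciding whether one roster can optimally serve every cycle is EXPSPACE-complete. We then add one budget constraint on the total number of bed-days. Rational data can now give an irrational optimal cost that no cyclic roster attains. The existence of an optimal cyclic roster becomes undecidable, even if the optimal cost is given. The negative results hold with at most two local scenarios per patient, four patients per nurse, and any fixed rational ratio of second-stage to first-stage cost in $(1,2]$. They concern exact optimality: in every instance, some roster of period $H$ is within $O(1/H)$ of the optimal cost.

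*Key words:* Two-stage robust optimization, nurse planning, cyclic scheduling, max-plus automata, undecidability.

## 1. Introduction

Many planning problems have data that repeat over time, and it is customary to look for a plan that repeats as well. Hospitals are a standard example. Operating rooms follow a cyclic master schedule, and ward staffing is planned around it.

Hashemi Doulabi et al. (2021) introduced a two-stage robust model of ward staffing. Nurses are first assigned to days. Each patient then follows one of several local scenarios, which fixes the lengths of stay in the intensive care unit (ICU) and in the ward. Finally, shortages are covered by more expensive nurses. Those authors exploited the fact that the recourse separates by day, and they solved instances with horizons of two to four weeks.

In this work we ask what happens to the first stage when the surgery schedule repeats indefinitely. If the lengths of stay are deterministic, or if they have the same distribution in every cycle and the expected cost is minimized, the whole problem separates by day. One roster then serves every cycle. In the robust model the worst case links the days, so it is unclear whether the roster should repeat with the surgeries, or repeat at all.

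We answer this question for two uncertainty sets. For the original one, an optimal roster can be chosen cyclic, but its period may have to be doubly exponential, and deciding whether a period of one cycle suffices is EXPSPACE-complete (Theorem 3). The second set adds one budget on total demand, like the one Hashemi Doulabi et al. use in their supply chain application. Here an optimal cyclic roster need not exist. Neither the instances that have one nor those that have none are recursively enumerable (Theorems 4 and 5, Corollary 2).

Our instances use the patient-to-nurse ratio of the original experiments, at most two local scenarios per patient, and any of the cost ratios tested there. Their cycles and stays, however, are long. We make no hardness claim for a fixed cycle length.

Section 2 discusses related work. Section 3 defines the model and shows that it can simulate a game on words. Sections 4 and 5 treat the two uncertainty sets, and Section 6 concludes. The longer proofs are in the electronic companion that follows the references.

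## 2. Literature review

Beliën and Demeulemeester (2008) integrated nurse and surgery scheduling, and Holte and Mannino (2013) studied robust cyclic surgery schedules. In these models the length of the plan is prescribed. Budgeted uncertainty is due to Bertsimas and Sim (2004), and Neyshabouri and Berg (2017) applied it to lengths of stay.

Orlin (1981) showed that periodic versions of many deterministic NP-complete problems are PSPACE-complete. Poss et al. (2026) classified robust problems with finitely many variables. Their undecidable cases have unbounded variables and decision-dependent uncertainty. In our instances the uncertainty is decision-independent, and every day needs either one or two nurses.

The closest results concern max-plus automata. When the matrices have finite rational entries, normalizing the value vectors gives a finite state space, so the best long-run rate is computable (Gaubert 1995, Daviaud et al. 2017). Meyerovitch and Young (2026) proved that non-alternating mean payoff games on primitive graphs with integer payoffs have rational, computable values and periodic optimal strategies. Our Lemma 1 is an instance of this known principle.

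Aperiodic optima are known when weights are irrational or graphs are reducible (Bousch and Mairesse 2002, Meyerovitch and Young 2025). Undecidability is known when transitions can be forbidden (Krob 1994, Degorre et al. 2010, Daviaud et al. 2017). The nurse model has none of these features. Its data are rational, and the adversary can switch between any two behaviours at bounded cost. For each fixed rational multiplier of the budget, the Lagrangian problem therefore lies in the decidable class above. We show that one budget constraint nevertheless destroys rationality, periodicity, and decidability. To our knowledge this has not been shown before, even for abstract games of this kind.

Our reductions start from a theorem of Daviaud et al. (2017) and borrow their use of a separator letter. We also use the encoding of computations of Meyer and Stockmeyer (1972) and the quadratic penalty of Rosenberg (1975). The device that removes the planner's incentive to hedge between letters is modelled on the Lipschitz extension of McShane (1934).

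## 3. Model and reformulation

### 3.1. Cyclic nurse planning problem

An instance consists of the following rational data.

- $T$: The number of days in a cycle, given in unary.
- $\mathcal T$: The set of patients. A new copy of each patient has surgery in every cycle.
- $\mathcal P_t$: The finite set of local scenarios of patient $t$.
- $I_{tp}$: The interval of days that patient $t$ spends in the ward in scenario $p$, with $I_{tp}\subseteq\{1,\dots,2T\}$. The copy in cycle $h$ occupies $(h-1)T+I_{tp}$.
- $\rho,\delta$: The daily service time required by a patient and provided by a nurse.
- $c_1,c_2$: The daily costs of first- and second-stage nurses, with $0<c_1<c_2$.
- $B$: The integer budget of ward bed-days per cycle.

The ICU stay determines where $I_{tp}$ starts, and the ward stay determines its length. A patient is *carried* if one of its intervals extends beyond day $T$. We assume that the limits on second-stage hiring do not bind.

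Let $u_h\in\prod_t\mathcal P_t$ list the scenarios of the patients of cycle $h$, and let $b(u_h)$ be the total length of their ward stays. We assume $B\ge\min b$. The *need* $n_d(u)$ is $\rho/\delta$ times the number of patients in the ward on day $d$, rounded up. A *roster* is a sequence $x=(x_d)_{d\ge1}$ of nonnegative integers. The optimal recourse on day $d$ is $(n_d(u)-x_d)^+$, so the problem over $H$ cycles is

$$\text{(P1)}\qquad Opt_H=\min_x F_H(x),\qquad F_H(x)=\max_{u\in\mathcal U_H}f_H(x,u),\tag{1}$$

$$f_H(x,u)=\sum_{d=1}^{HT}\Big(c_1x_d+c_2\big(n_d(u)-x_d\big)^+\Big),\tag{2}$$

$$\mathcal U_H=\Big\{(u_1,\dots,u_H)\ \Big|\ \sum_{h=1}^H b(u_h)\le BH\Big\}.\tag{3}$$

The instance has *no budget* if $B\ge\max b$. This is the case studied by Hashemi Doulabi et al. (2021, Section 6.1). The long-run problem is

$$\text{(P2)}\qquad J^*=\inf_xJ(x),\qquad J(x)=\limsup_{H\to\infty}F_H(x)/H.\tag{4}$$

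A roster is *optimal* if $J(x)=J^*$. It has *period* $P$ if $x_{d+PT}=x_d$ for all $d$. It is *cyclic* if it has some period and *stationary* if it has period 1.

The need never exceeds $\bar n=\lceil2\rho|\mathcal T|/\delta\rceil$, so we may assume $x_d\le\bar n$. Let $D=c_2T\bar n$ and $W=\max b-\min b$. The first theorem shows that (P2) is the limit of (P1) and that cyclic rosters approach its value.

**THEOREM 1.** *Let $x^H$ be obtained by repeating an optimal solution of (P1). Then*

$$\frac{Opt_H}{H}\le J^*\le J(x^H)\le\frac{Opt_H+(2W+3)D}{H}.$$

Any advantage of longer periods comes from the integrality of the first stage.

**OBSERVATION 1.** *For every cyclic roster there is a stationary roster with fractional entries that costs no more. Some integer stationary roster costs at most $J^*+Tc_1(c_2-c_1)/c_2$.*

For the negative results, fix any rational costs with $c_1<c_2\le2c_1$. An instance with these costs is *standard* if it has three properties:

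- $\delta/\rho=4$.
- Every patient has at most two local scenarios, whose ward stays differ in length by at most one day.
- The need is always 1 or 2.

### 3.2. Word games

A *word game* consists of a finite alphabet $\Sigma$, an integer penalty $K\ge1$, and a finite directed multigraph whose vertices, called states, are $\kappa$-bit strings. Each arc $e$ has a label in $\Sigma$, an integer *reward* $r_e$, and an integer *usage* $b_e$. At least one arc has $b_e\le0$.

The planner chooses an infinite word $\sigma=\sigma_1\sigma_2\cdots$. A *response* is an arbitrary sequence of arcs $e_1,\dots,e_H$. It can have two kinds of *faults*:

- A *misreading* is an index $h$ at which the label of $e_h$ is not $\sigma_h$.
- A *jump* is an index $h<H$ at which the head of $e_h$ is not the tail of $e_{h+1}$.

The *score* of the response is $\sum_hr_{e_h}$ minus $K$ times the number of faults. Let $G_H(\sigma)$ be the largest score subject to $\sum_hb_{e_h}\le0$. The planner solves

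$$\text{(P3)}\qquad g^*=\inf_\sigma g(\sigma),\qquad g(\sigma)=\limsup_{H\to\infty}G_H(\sigma)/H.\tag{5}$$

The next theorem reformulates any such game as a nurse planning problem. The difficulty is that $F_H$ is convex and all days have the same costs. The planner can therefore hedge between the rosters that represent letters, and can also add nurses on the days that represent the graph.

**THEOREM 2.** *From a word game one can compute a standard instance, a rational number $C$, a map $\mathrm{enc}$ from letters to rosters of one cycle, and a map $\mathrm{dec}$ in the opposite direction, with the following properties.*

*(a) When the maps are applied cycle by cycle, all words $\sigma$ and rosters $x$ satisfy*

$$J(\mathrm{enc}\,\sigma)=C+c_2\,g(\sigma),\qquad J(x)\ge C+c_2\,g(\mathrm{dec}\,x).$$

*(b) At most $12K\kappa$ patients are carried.*

*(c) If all usages are zero, the instance has no budget. Suppose in addition that $|\Sigma|$, $K$, and the rewards are bounded by constants, and that the graph is given by a Boolean circuit mapping each input string to the tail, head, label, and reward of an arc. Then the construction takes polynomial time.*

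**COROLLARY 1.** *For this instance $J^*=C+c_2g^*$, and $g^*$ is the infimum of $g$ over periodic words. For each $P$, the least cost of a roster of period $P$ is $C$ plus $c_2$ times the least value of $g$ on words of period $P$.*

*Proof.* Both maps preserve periods. Apply Theorem 2(a) and Theorem 1. □

## 4. Rosters without a budget

Let $\Omega$ be the set of joint scenarios of the carried patients of one cycle. Lemma 1 gives upper bounds by the normalization argument cited in Section 2, and Theorem 3 matches them.

**LEMMA 1.** *If there is no budget, then $J^*$ is rational and some optimal roster has period at most $(T\bar n+1)^{|\Omega|}$. Whether some stationary roster is optimal can be decided in exponential space.*

**THEOREM 3.** *The following hold for standard instances with no budget.*

*(a) For every $j\ge1$ there is an instance of size polynomial in $j$, with $O(j)$ carried patients, in which no roster of period less than $2^{2^j}$ is optimal. In fact, no such roster improves on the best stationary roster.*

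*(b) Deciding whether some stationary roster is optimal is EXPSPACE-complete.*

A standard instance with $k$ carried patients has $|\Omega|\le2^k$. Hence the least optimal period in part (a) is $2^{2^{\Theta(j)}}$.

## 5. Rosters with a budget

For $\lambda\ge0$, the *$\lambda$-weight* of an arc is $r_e-\lambda b_e$. A *run* on $\sigma$ is a walk whose labels spell consecutive letters of $\sigma$. A *periodic run* is an infinite periodic walk that spells all of $\sigma$. Lemma 2 supplies the upper bounds and Lemma 3 the lower bounds in the proofs of Theorems 4 and 5.

**LEMMA 2.** *Let $K=8$, $\lambda\ge0$, and $\theta\in\mathbb R$. Suppose that every arc has $\lambda$-weight at most $\theta+2$ and that every run on $\sigma$ of length $\ell$ has $\lambda$-weight at most $\theta\ell+6$. Then $g(\sigma)\le\theta$.*

**LEMMA 3.** *Suppose that $\sigma$ is periodic and has a periodic run of negative mean usage. Then there is a rational $\lambda\ge0$ such that every periodic run on $\sigma$ has mean $\lambda$-weight at most $g(\sigma)$.*

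A *max-plus automaton* $\mathcal A$ is a finite directed multigraph whose transitions have labels in an alphabet $\Gamma$ and weights in $\{-1,0,1\}$. A nonempty word $v$ is *negative* if no walk labelled $v$ has nonnegative total weight. Walks may start and end anywhere. Let $N(\mathcal A)\ge2$ be one plus the length of a shortest negative word, or $\infty$ if there is none. We use the following published result.

**Fact** (Daviaud et al. 2017, Theorem 2 of the arXiv version). *It is undecidable whether $N(\mathcal A)=\infty$, even when $|\Gamma|=3$.*

In our first family of instances, either a stationary roster is optimal or no cyclic roster is.

**THEOREM 4.** *From $\mathcal A$ one can compute a standard instance with a budget and a rational $C$ such that, with $N=N(\mathcal A)$ and $1/\infty=0$,*

$$J^*=C-c_2\Big(1-\sqrt{1-1/N}\Big)^2.\tag{6}$$

*If $N=\infty$, some stationary roster is optimal. If $N<\infty$, then $J^*$ is irrational and is attained, but not by a cyclic roster.*

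For example, the automaton with one letter and one loop of weight $-1$ gives $J^*=C-c_2(3/2-\sqrt2)$.

In the second family the two cases are reversed, and the optimal cost is known in advance.

**THEOREM 5.** *From $\mathcal A$ one can compute a standard instance with a budget, together with its optimal cost $J^*$, which is rational and attained. The instance has an optimal cyclic roster if and only if $N(\mathcal A)<\infty$. Every period of an optimal cyclic roster is at least $N(\mathcal A)$.*

**COROLLARY 2.** *The following hold for standard instances with a budget.*

*(a) The set of instances that have an optimal cyclic roster is not recursively enumerable, and neither is its complement. Membership remains undecidable when $J^*$ is rational and given.*

*(b) Among these instances, the least optimal period has no computable bound in terms of the instance size.*

*(c) It is undecidable whether some stationary roster is optimal, and whether $J^*$ is below a given rational number.*

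*Proof.* The automata with $N<\infty$ are recursively enumerable, so by the Fact those with $N=\infty$ are not. Theorem 4 reduces the latter set to the set in (a), and Theorem 5 reduces it to the complement while also providing $J^*$. A bound as in (b) would, by Theorem 5, give a computable bound on $N$ whenever $N$ is finite, contradicting the Fact. Part (c) follows from Theorem 4 with threshold $C$. □

## 6. Conclusion

We have studied whether optimal robust rosters inherit the periodicity of the surgery schedule. Without a budget an optimal cyclic roster exists, but its period can be doubly exponential. With one budget it may not exist, and its existence cannot be decided. Theorem 1 and Observation 1 bound the cost of ignoring these phenomena. Our constructions let the cycle length grow. A natural next question is whether the same results hold for a weekly cycle with unbounded lengths of stay.

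## References

Beliën, J., E. Demeulemeester. 2008. A branch-and-price approach for integrating nurse and surgery scheduling. *European Journal of Operational Research* **189**(3) 652–668.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Operations Research* **52**(1) 35–53.

Bousch, T., J. Mairesse. 2002. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society* **15**(1) 77–111.

Daviaud, L., P. Guillon, G. Merlet. 2017. Comparison of max-plus automata and joint spectral radius of tropical matrices. *Proceedings of MFCS*. arXiv:1612.02647.

Degorre, A., L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk. 2010. Energy and mean-payoff games with imperfect information. *Proceedings of CSL*, 260–274.

Gaubert, S. 1995. Performance evaluation of (max,+) automata. *IEEE Transactions on Automatic Control* **40**(12) 2014–2025.

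Hashemi Doulabi, H., P. Jaillet, G. Pesant, L.-M. Rousseau. 2021. Exploiting the structure of two-stage robust optimization models with exponential scenarios. *INFORMS Journal on Computing* **33**(1) 143–162.

Holte, M., C. Mannino. 2013. The implementor/adversary algorithm for the cyclic and robust scheduling problem in health-care. *European Journal of Operational Research* **226**(3) 551–559.

Krob, D. 1994. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation* **4**(3) 405–425.

McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* **40**(12) 837–842.

Meyer, A. R., L. J. Stockmeyer. 1972. The equivalence problem for regular expressions with squaring requires exponential space. *Proceedings of the 13th Symposium on Switching and Automata Theory*, 125–129.

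Meyerovitch, T., A. Young. 2025. Non-alternating mean payoff games. arXiv:2505.02183.

Meyerovitch, T., A. Young. 2026. Rationality and computability of the covering radius for sofic shifts. arXiv:2603.21449.

Neyshabouri, S., B. P. Berg. 2017. Two-stage robust optimization approach to elective surgery and downstream capacity planning. *European Journal of Operational Research* **260**(1) 21–40.

Orlin, J. B. 1981. The complexity of dynamic languages and dynamic optimization problems. *Proceedings of STOC*, 218–227.

Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* **17** 71–74.

---

# Electronic Companion

We write $[\,\cdot\,]$ for an indicator and $|z|$ for the number of ones in a binary vector. Terms $O(1)$ are independent of the horizon. We repeatedly use that the second-stage cost of cycle $h$ lies in $[0,D]$, depends on $u$ only through $u_{h-1}$ and $u_h$, and does not decrease when patients are added.

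## EC.1. Proof of Theorem 1

For $\lambda\ge0$ define

$$F_H^\lambda(x)=\max_u\Big(f_H(x,u)-\lambda\sum_{h=1}^H\big(b(u_h)-B\big)\Big),$$

where $u$ need not respect the budget. Then $F_H\le F^\lambda_H$.

**Part 1.** We show that for every $x$ and $H$ there is a $\lambda\ge0$ with

$$F_H^\lambda(x)\le F_H(x)+2(W+1)D.\tag{EC.1.1}$$

Changing one $u_h$ changes $f_H$ by at most $2D$. Since $b$ is integer, at $\lambda=2D$ some maximizer has $b(u_h)=\min b$ for all $h$ and thus respects the budget. Let $\lambda\in[0,2D]$ be the least multiplier at which some maximizer $u$ respects the budget. It exists because there are finitely many scenarios.

If $\lambda=0$, then $F^\lambda_H(x)=F_H(x)$. Otherwise, taking a limit from below gives a second maximizer $u'$ at $\lambda$ that violates the budget.

Let $u^i$ follow $u'$ in the first $i$ cycles and $u$ afterwards, and let $\bar u^i$ be the opposite splice. Together they have the same bed-days as $u$ and $u'$, and the same costs outside cycle $i+1$. Their Lagrangian values therefore sum to at least $2F_H^\lambda(x)-2D$. Neither exceeds $F_H^\lambda(x)$, so each is at least $F_H^\lambda(x)-2D$.

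Choose $i$ such that $u^i$ respects the budget and $u^{i+1}$ does not. Then $u^i$ leaves at most $W$ bed-days unused. Hence $f_H(x,u^i)\ge F_H^\lambda(x)-2D-\lambda W$, which proves (EC.1.1).

**Part 2.** Cut the first $nH$ cycles of a roster $x$ into pieces $x_{(1)},\dots,x_{(n)}$ of $H$ cycles. The patients carried into a piece add between $0$ and $D$ to its cost. For every $\lambda$, therefore,

$$\sum_iF_H^\lambda(x_{(i)})\le F^\lambda_{nH}(x)\le\sum_iF_H^\lambda(x_{(i)})+nD.\tag{EC.1.2}$$

Choose $\lambda$ by (EC.1.1) for horizon $nH$. The left inequality gives $F_{nH}(x)\ge n\,Opt_H-2(W+1)D$, so $J(x)\ge Opt_H/H$.

For $x=x^H$, choose $\lambda$ by (EC.1.1) for horizon $H$. The right inequality gives $F^\lambda_{nH}(x^H)\le n\big(Opt_H+(2W+3)D\big)$. Fewer than $H$ further cycles add $O(1)$, which proves the upper bound. □

## EC.2. Proof of Observation 1

Let $x'$ be $x$ with its first cycle deleted. Prefixing a scenario with a cycle of least bed-days shows that $F_{H+1}(x)\ge F_H(x')$. Thus

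$$J(x')\le J(x).\tag{EC.2.1}$$

The function $J$ is convex on bounded real rosters. If $x$ has period $P$, the average of its $P$ shifts is therefore stationary and costs at most $J(x)$.

Round an entry with fractional part $\varphi$ up if $\varphi>c_1/c_2$, and down otherwise. In any scenario the cost of that day rises by at most $c_1(1-\varphi)$ or $(c_2-c_1)\varphi$, respectively. Both are at most $c_1(c_2-c_1)/c_2$. There are finitely many integer stationary rosters with entries at most $\bar n$, so Theorem 1 completes the proof. □

## EC.3. Proof of Theorem 2

Let $b^-\le0$ and $b^+$ be the least and greatest usages. Set

$$L=\Big\lceil\frac{c_2K}{c_2-c_1}\Big\rceil,\qquad r(e,\gamma)=r_e-K[\text{the label of }e\text{ is not }\gamma].$$

**Part 1: Variables.** Each cycle has the following binary variables, which the adversary will control.

- $a$: The name of an arc. Every string names an arc, and every arc has a name.
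- $z$: A vector of $b^+-b^-$ bits.
- $q,q'$: Two vectors of $\kappa$ bits, representing the entry and exit states.
- $\alpha_\gamma$: A vector of $L$ bits for each $\gamma\in\Sigma$.

Let $e=e(a,z)$ be the arc named by $a$ if its usage is at most $b^-+|z|$, and a fixed arc of usage $b^-$ otherwise. Then $b_e\le b^-+|z|$ always holds, and every arc can be obtained with equality. Define

$$\Phi=\min_{\gamma\in\Sigma}\Big(r(e,\gamma)-\sum_{\gamma'\ne\gamma}|\alpha_{\gamma'}|\Big)-K[q\ne\mathrm{tail}(e)]-K[q'\ne\mathrm{head}(e)].\tag{EC.3.1}$$

**Part 2: Clauses.** Choose integers $\Phi^-$ and $R$ with $\Phi^-\le\Phi\le\Phi^-+R$. Take a circuit of AND gates and negations that computes $o_i=[\Phi\ge\Phi^-+i]$ for $i=1,\dots,R$. Introduce an auxiliary variable for each gate.

For a gate $y=l\wedge l'$, the penalty $3y+ll'-2yl-2yl'$ is zero if $y$ is correct and at least one otherwise. Subtract $R$ times the sum of the penalties from $\sum_io_i$. The result is an integer quadratic polynomial whose maximum over the auxiliary variables is $\Phi-\Phi^-$.

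For binary variables we have

$$y=[y\vee y],\quad -y=[\bar y\vee\bar y]-1,\quad -yy'=[\bar y\vee\bar y']-1,\quad yy'=[y\vee y]+[\bar y\vee y']-1.$$

These identities give a multiset of two-literal *internal clauses* and an integer $C_0$ with the following property. The maximum number of satisfied internal clauses, over the auxiliary variables, is $\Phi+C_0$.

Between cycles $h$ and $h+1$ we add *linking clauses*. For each bit $y$ of $q'_h$ and the corresponding bit $y'$ of $q_{h+1}$, take $K$ copies each of $y\vee\bar y'$ and $\bar y\vee y'$. The number satisfied is $2K\kappa$ minus $K$ times the Hamming distance between $q'_h$ and $q_{h+1}$.

**Part 3: Days and patients.** The cycle is the disjoint union of one nonempty interval for each literal, including those of the auxiliary variables. The intervals contain three kinds of days.

- Each occurrence of a literal in a clause has two *slot days* in the interval of that literal. Every clause thus has four slot days of its own.
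- The positive interval of each bit of $\alpha_\gamma$ contains one *data day of $\gamma$*.
- Padding days make the two intervals of each variable equally long, except that the positive interval of each bit of $z$ is one day longer than its negative interval.

There are three kinds of patients.

- Each variable has a patient whose two scenarios are the intervals of its two literals. The scenario chosen defines the value of the variable.
- Each clause has six *helpers*, one for each pair of its slot days. A helper stays for one day, on either day of its pair. Helpers of linking clauses belong to the earlier cycle.
- One fixed patient stays for the whole cycle, and each data day has three more fixed one-day patients.

Set $\delta/\rho=4$. Every day has between one and five patients, so its need is 2 if it has five and 1 otherwise. A data day has need 2 exactly when its bit is 1. A slot day has need 2 exactly when its literal is true and all three of its helpers are present. A padding day has need 1.

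Any two slot days of a clause share a helper. Hence at most one of them has need 2, and none does if the clause is false. Conversely, the helpers can give need 2 to any chosen slot day of a true literal.

The bed-days of cycle $h$ equal $B_0+|z_h|$ for a constant $B_0$. With $B=B_0-b^-$, the budget becomes

$$\sum_h\big(b^-+|z_h|\big)\le0.\tag{EC.3.2}$$

The instance is standard. Only helpers of the $2K\kappa$ linking clauses are carried, which proves (b). If all usages vanish, there are no bits $z$ and the budget is vacuous. Under the further hypotheses of (c), $L$ and $R$ are bounded and $\Phi$ has a circuit of polynomial size. This proves (c).

Let $\mathrm{enc}(\gamma)$ assign two nurses to the $L$ data days of $\gamma$ and one nurse to every other day. For a roster of one cycle, let $m_\gamma$ count the data days of $\gamma$ with at least two nurses. Let $\mathrm{dec}$ return a letter maximizing $m_\gamma$, with a fixed rule for ties. Finally, set

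$$C=c_1(T+L)+c_2(C_0+2K\kappa).$$

**Part 4: Upper bound.** Consider the roster $\mathrm{enc}\,\sigma$ and any $u\in\mathcal U_H$. By (EC.3.2), the arcs $e_h=e(a_h,z_h)$ form a response of total usage at most zero.

The first-stage cost is $c_1(T+L)$ per cycle. The data days of cycle $h$ require $\sum_{\gamma\ne\sigma_h}|\alpha_\gamma|$ extra nurses, and its internal clauses require at most $\Phi+C_0$. Taking $\gamma=\sigma_h$ in (EC.3.1) bounds the sum of these two numbers by

$$C_0+r(e_h,\sigma_h)-K[q_h\ne\mathrm{tail}(e_h)]-K[q_h'\ne\mathrm{head}(e_h)].$$

The linking clauses require at most $2K\kappa-K[q'_h\ne q_{h+1}]$ extra nurses. If there is a jump at $h$, at least one of the equalities

$$\mathrm{head}(e_h)=q'_h=q_{h+1}=\mathrm{tail}(e_{h+1})$$

fails, so the jump is charged at least $K$. Summing over the cycles gives

$$F_H(\mathrm{enc}\,\sigma)\le CH+c_2G_H(\sigma)+O(1).\tag{EC.3.3}$$

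**Part 5: Lower bound.** Let $x$ be any roster and let $\sigma=\mathrm{dec}\,x$. Raising zeros to 1 and lowering entries above 2 to 2 leaves $\sigma$ unchanged and increases the cost in no scenario. So we may assume $x_d\in\{1,2\}$. Each day then costs $c_1$ plus an *excess*. The excess is $c_1$ if $x_d=2$, and it is $c_2[n_d=2]$ if $x_d=1$.

Take a response $e_1,\dots,e_H$ attaining $G_H(\sigma)$, and set the variables as follows.

- Let $a_h$ name $e_h$, and take $|z_h|=b_{e_h}-b^-$. Then (EC.3.2) holds.
- Let $q_1=\mathrm{tail}(e_1)$ and $q_h'=q_{h+1}=\mathrm{head}(e_h)$. Then all linking clauses within the horizon hold, and the last two terms of (EC.3.1) charge exactly $K$ per jump.
- Set the bit of a data day to 1 exactly when that day has one nurse.
- Choose the auxiliary variables optimally.

For each satisfied clause, consider the two slot days of a true literal. If one of them has a single nurse, use the helpers to give it need 2. Otherwise these two days already have excess $2c_1\ge c_2$. In both cases the clause contributes an excess of at least $c_2$.

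Fix a cycle $h$ and let $M=\sum_\gamma m_\gamma$. We have $|\alpha_\gamma|=L-m_\gamma$, so the data days have excess $c_1M+c_2\sum_\gamma(L-m_\gamma)$. Adding $c_2$ times the minimum in (EC.3.1) gives

$$\min_\gamma\Big(c_1M+c_2(L-m_\gamma)+c_2\,r(e_h,\gamma)\Big).\tag{EC.3.4}$$

We claim that each term of this minimum is at least $c_1L+c_2\,r(e_h,\sigma_h)$.

*Case 1)* $\gamma=\sigma_h$. Then $c_1M+c_2(L-m_\gamma)\ge c_1m_\gamma+c_1(L-m_\gamma)=c_1L$.

*Case 2)* $\gamma\ne\sigma_h$. The definition of $\mathrm{dec}$ gives $M\ge2m_\gamma$. Since $2c_1\ge c_2$,

$$c_1M+c_2(L-m_\gamma)\ge c_2L\ge c_1L+c_2K.$$

The claim follows because $r(e_h,\gamma)\ge r(e_h,\sigma_h)-K$.

Summing over the cycles gives $F_H(x)\ge CH+c_2G_H(\sigma)-O(1)$. Together with (EC.3.3) and $\mathrm{dec}(\mathrm{enc}\,\sigma)=\sigma$, this proves (a). □

## EC.4. Proof of Lemma 1

Let $\xi$ be a roster of one cycle. Let $A_\xi(\omega,\omega')$ be the largest cost of a cycle staffed by $\xi$ when the carried patients of the previous and current cycles follow $\omega$ and $\omega'$. For a roster $x=\xi_1\xi_2\cdots$, define $V_0=0$ and

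$$V_h(\omega')=\max_{\omega\in\Omega}\big(V_{h-1}(\omega)+A_{\xi_h}(\omega,\omega')\big).$$

With no budget, $|F_H(x)-\max V_H|\le D$.

Each entry of $A_\xi$ is the first-stage cost of $\xi$ plus an element of $c_2\{0,\dots,T\bar n\}$. By induction, the entries of $V_h-\max V_h$ lie in $c_2\{-T\bar n,\dots,0\}$. These normalized vectors are the vertices of a graph with at most $(T\bar n+1)^{|\Omega|}$ vertices. Each $\xi$ gives one arc out of each vertex, weighted by the increase in $\max V$. Rosters correspond to walks from $0$.

Hence $J^*$ is the least mean weight of a reachable simple cycle, which is rational. It is attained by walking to that cycle and then repeating it. By (EC.2.1), deleting the initial walk leaves an optimal cyclic roster.

Vertices, arc weights, and counters up to the number of vertices fit in exponential space. In that space we can follow the walk of each stationary roster and compute its eventual mean weight. We can then search nondeterministically for a reachable cycle whose mean is smaller than all of these. Savitch's theorem makes the search deterministic. □

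## EC.5. Proof of Theorem 3

**Part 1: A succinct automaton.** Fix a deterministic Turing machine, and run it on a tape of $2^j$ cells between two end markers. Write its computation as $w=\#Z_0\#Z_1\#\cdots$. Here the state is recorded in the scanned cell, and a halting configuration repeats forever. With $n=2^j+3$, the letter $w_{i+n}$ is a fixed function of $w_{i-1},w_i,w_{i+1}$ for every $i\ge2$.

Consider a nondeterministic automaton that accepts a finite word if at least one of the following holds:

- The word contains no accepting state of the machine.
- One of its first $n+1$ letters differs from the corresponding letter of $\#Z_0\#$.
- It violates the above rule at some $i\ge2$.

By induction on the position, the rejected words are exactly the prefixes of $w$ that contain an accepting state.

The automaton guesses which condition holds and where. It stores a counter up to $n+1$ and a constant number of letters, so its states have $O(j)$ bits. Its transitions are recognized by a circuit of size polynomial in $j$ and the length of the machine's input. We give it a single initial state and a rejecting sink, so that it can read every word. Let $N\ge2$ be one plus the length of its shortest rejected word, or $\infty$ if there is none.

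**Part 2: The game.** Add a letter $\star$ and give all transitions reward 0. From every state add an arc labelled $\star$ to the initial state. Its reward is 0 if its tail is accepting and $-1$ otherwise. All usages are zero and $K=2$. Name an arc by its tail, label, and head, and let invalid names denote a fixed arc. Then Theorem 2(c) applies.

No reward is positive, so $g\le0$. On a periodic word, the adversary can read each factor between consecutive stars without faults, ending in an accepting state whenever that is possible. After the first star, the score then drops only at rejected factors, by 1 each. Such a factor and its closing star occupy at least $N$ positions. Therefore $g\ge-1/N$ on periodic words, and $g=0$ on words of period less than $N$.

Suppose that $N<\infty$. Let $v$ be a shortest rejected word and let $\sigma=\star v\star v\cdots$. In any response, each window $\star v\star$ either contains a fault or ends with an arc of reward $-1$. A fault costs 2 and lies in at most two windows. Hence $g(\sigma)\le-1/N$.

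By Corollary 1, $J^*=C-c_2/N$ with $1/\infty=0$, while for every $P<N$ the best roster of period $P$ costs $C$.

**Part 3: Choice of machine.** For (a), take a machine that counts through all binary contents of its tape and then accepts. Then $2^{2^j}\le N<\infty$. Theorem 2(b) and (c) bound the number of carried patients and the size of the instance.

For (b), take a machine for an EXPSPACE-complete language, with $j$ polynomial in the input length. A stationary roster is optimal exactly when the machine does not accept. Since EXPSPACE is closed under complement, the problem is EXPSPACE-hard. Lemma 1 gives membership. □

## EC.6. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Take a response with $f$ faults and total usage at most zero. Its total reward is at most its total $\lambda$-weight. Deleting the misread arcs and cutting at the jumps leaves at most $f+1$ runs. The score is therefore at most

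$$\theta H+6(f+1)+2f-8f=\theta H+6.\qquad□$$

**Proof of Lemma 3.** Let $\sigma$ have period $P$. Form the finite graph on pairs (state, position modulo $P$), keeping the arcs whose label is the letter at that position. Periodic runs correspond to its closed walks. Their pairs (mean usage, mean reward) lie in the rational polygon $\mathcal Q$ spanned by the pairs of the simple cycles.

Let $(b,r)\in\mathcal Q$ with $b<0$, and write it as a convex combination of these pairs. Split the horizon into intervals of proportional lengths, and follow the corresponding periodic run on each. The resulting response has $O(1)$ faults, score $rH+O(1)$, and usage $bH+O(1)$, which is negative for large $H$. Thus $r\le g(\sigma)$.

By hypothesis $\mathcal Q$ contains a point with $b<0$, so convexity extends this inequality to points with $b=0$. Linear programming duality now gives a rational $\lambda\ge0$ with

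$$\max_{(b,r)\in\mathcal Q}(r-\lambda b)=\max\{r\mid(b,r)\in\mathcal Q,\ b\le0\}\le g(\sigma).\qquad□$$

## Notation used in EC.7 and EC.8

In both games $K=8$. A letter is a pair $(\beta,\tau)$ consisting of a *bit* $\beta\in\{0,1\}$ and a *marker* $\tau$. The symbols $\star$ and $\circ$ do not belong to $\Gamma$. We regard one period of a periodic word as a circular word.

For $\varphi\in[0,1]$, the *bits of slope $\varphi$* are $\beta_h=\lfloor h\varphi\rfloor-\lfloor(h-1)\varphi\rfloor$. The sum of any $\ell$ consecutive ones among these terms differs from $\varphi\ell$ by less than 1.

## EC.7. Proof of Theorem 4

Let $\nu=1/N$, $\eta=\sqrt{1-\nu}$, and $\theta=-(1-\eta)^2$. If $N<\infty$, then $N(N-1)$ lies strictly between two consecutive squares, so $\eta$ and $\theta$ are irrational.

**Part 1: The game.** Extend $\mathcal A$ to a graph $\mathcal A^+$ with one more state $\bot$, and give its transitions *charges*.

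- A transition of $\mathcal A$ of weight $\omega$ has charge $-\omega$.
- For each $\tau\in\Gamma$ there is a loop at $\bot$ of charge 0.
- From every state to every state there is a transition labelled $\star$. Its charge is 1 if it leaves $\bot$ and 0 otherwise.

The game consists of two disjoint copies of $\mathcal A^+$. A transition with label $\tau$ and charge $\chi$ gives, for each bit $\beta$, the following arcs labelled $(\beta,\tau)$.

| Copy | Reward | Usage |
|---|---|---|
| First | $0$ | $\chi-\beta$ |
| Second | $-\beta$ | $\chi-1$ |

**Part 2: Periodic words.** Let $\sigma$ be periodic with mean bit $\varphi$. Its markers can be read by a periodic walk in $\mathcal A^+$ of mean charge at most $\nu$. Indeed, if $\star$ does not occur, the walk stays at $\bot$. Otherwise, consider each word $v$ between consecutive stars.

- If $v$ is not negative, read it in $\mathcal A$ with total charge at most 0. If $v$ is empty, use any state of $\mathcal A$.
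- If $v$ is negative, read it at $\bot$. The charge is then 1 over $|v|+1\ge N$ positions.

This walk gives a periodic run in each copy, and the second has mean usage at most $\nu-1<0$. By Lemma 3 there is a rational $\lambda\ge0$ with

$$g(\sigma)\ge\lambda(\varphi-\nu),\qquad g(\sigma)\ge-\varphi+\lambda(1-\nu).\tag{EC.7.1}$$

Averaging these with coefficients $1/(1+\lambda)$ and $\lambda/(1+\lambda)$ eliminates $\varphi$:

$$g(\sigma)\ge\eta^2\lambda-\frac{\lambda}{1+\lambda}=\theta+\frac{\big(\eta(1+\lambda)-1\big)^2}{1+\lambda}.\tag{EC.7.2}$$

If $N=\infty$, this gives $g(\sigma)\ge0$. No reward is positive, so $g=0$ on all periodic words. By Corollary 1, $J^*=C$ and a stationary roster is optimal.

If $N<\infty$, then $\eta(1+\lambda)\ne1$ because $\lambda$ is rational. Hence $g(\sigma)>\theta$ for every periodic $\sigma$.

**Part 3: An optimal aperiodic word.** Suppose that $N<\infty$, and let $v$ be a shortest negative word. Let $\sigma$ have markers $v\star v\star\cdots$ and bits of slope $\varphi=1-\eta$. Take

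$$\lambda=\frac1\eta-1=\sqrt{1+\frac1{N-1}}-1\le\frac1{2(N-1)}\le\frac1N.$$

For these values, both right-hand sides in (EC.7.1) equal $\theta$.

Every walk of $\mathcal A^+$ labelled $v\star$ has charge at least 1. A run of length $\ell$ consists of $i$ complete copies of $v\star$ and $\ell'\le2(N-1)$ other positions. Its charge is thus at least

$$i-\ell'=\nu\ell-(1+\nu)\ell'\ge\nu\ell-2N.$$

Its $\lambda$-weight in the first or second copy is, respectively, at most

$$\lambda(\varphi\ell+1-\nu\ell+2N)\qquad\text{or}\qquad-\varphi\ell+1+\lambda(\ell-\nu\ell+2N).$$

Both quantities are at most $\theta\ell+3$. Every arc has $\lambda$-weight at most $2\lambda\le1\le\theta+2$. Lemma 2 gives $g(\sigma)\le\theta$.

By Part 2 and Corollary 1, $g^*=\theta$. The roster $\mathrm{enc}\,\sigma$ is optimal, and no cyclic roster is. □

## EC.8. Proof of Theorem 5

**Part 1: The game.** The markers are $\Gamma\cup\{\star,\circ\}$. A *block* starts at each marker other than $\circ$ and ends just before the next such marker. The *drift* of a sequence of letters is the sum of $\beta-\lambda$ over it.

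The graph is the disjoint union of five components. We specify each arc by its $\lambda$-weight. This is an affine function of $\lambda$ with integer coefficients, so it determines the reward and the usage.

Components 1 to 3 have one state each, with a loop for every letter $(\beta,\tau)$. The weights of these loops are, respectively,

$$\lambda(1+\beta)-1,\qquad1-(1+\lambda)\beta,\qquad\beta-\lambda-[\tau=\star].$$

In Components 4 and 5 every state carries a multiplier $\mu\in\{-1,0,1\}$. An arc with bit $\beta$ that enters a state of multiplier $\mu$ has weight $\mu(\beta-\lambda)$. On marker $\circ$ the state does not change. The remaining arcs, present for both bits, are as follows.

- Component 4 has states $(y,\mu)$ with $y\in\{0,1\}$. On any marker other than $\circ$, it moves to $(y',y'-y)$ for either $y'\in\{0,1\}$.
- Component 5 has states $(q,\mu)$ with $q$ a state of $\mathcal A$. On $\tau\in\Gamma$ it moves to $(q',\omega)$ whenever $\mathcal A$ has a transition from $q$ to $q'$ with label $\tau$ and weight $\omega$. On $\star$ it moves to $(q',1)$ for any $q'$.

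Along a run in these two components, the multiplier is constant on each block.

**Part 2: The optimal value is zero.** Staying at state $(0,0)$ of Component 4 shows that $g\ge0$ on all words.

Now take all markers equal to $\circ$, and take bits of slope $\varphi=\lambda=(\sqrt5-1)/2$. Since $\lambda(1+\lambda)=1$, every run has $\lambda$-weight at most 2. Every arc has $\lambda$-weight at most 1, as it does for any $\lambda\in[0,1]$. Lemma 2 with $\theta=0$ shows that $g=0$ on this word. Thus $g^*=0$, and $J^*=C$ is attained.

**Part 3: An optimal periodic word contains a negative word.** Let $\sigma$ have period $P$, mean bit $\varphi$, and $g(\sigma)=0$. All usages in Component 1 are negative. By Lemma 3 there is a rational $\lambda\ge0$ for which no periodic run has positive mean weight.

Components 1 and 2 give

$$\lambda(1+\varphi)\le1\le\varphi(1+\lambda).\tag{EC.8.1}$$

Hence $\varphi\ge\lambda$. Equality would imply $\lambda^2+\lambda=1$, which has no rational solution. So $\varphi>\lambda$, and a period has positive drift.

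Component 3 shows that the frequency of $\star$ is at least $\varphi-\lambda>0$. A period therefore contains a star and splits into blocks. Let $\varepsilon_i$ be their drifts, indexed circularly.

If the drifts are not all equal, then $\varepsilon_i>\varepsilon_{i+1}$ for some $i$. In Component 4, take $y=1$ on block $i$ of every period and $y=0$ elsewhere. This run has weight $\varepsilon_i-\varepsilon_{i+1}>0$ per period, a contradiction. So all blocks have the same drift $\varepsilon$, and $\varepsilon>0$.

Consider the words over $\Gamma$ spelled by the markers between consecutive stars, ignoring $\circ$. Suppose that none is negative. Then Component 5 can follow a walk of nonnegative weight in $\mathcal A$ on each of them, and it also gains $\varepsilon$ on each block marked $\star$. This periodic run has positive mean weight, a contradiction. Hence one of these words is negative, and $N(\mathcal A)\le P$.

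**Part 4: A negative word gives an optimal periodic word.** Let $v$ be a negative word of length $N-1$. Choose positive integers $m\le n$ with

$$m^2+mn-n^2=1,\qquad m+n\ge N.$$

They exist because $(1,1)$ satisfies the equation and the map $(m,n)\mapsto(m+n,m+2n)$ preserves it. Set $\varphi=m/n$ and $\lambda=n/(m+n)$.

Let $\sigma$ have bits of slope $\varphi$ and blocks of length $n$, whose first markers spell $\star v\star v\cdots$. This word has period $nN$. Each block contains $m$ bits equal to 1, so its drift is

$$\varepsilon=m-\lambda n=\frac1{m+n}\le\frac1N.$$

Any $\ell$ consecutive letters have drift strictly between $-1$ and $1+\ell\varepsilon/n$. We now bound the weight of a run of length $\ell$.

*Case 1) Components 1 and 2.* We have $\lambda(1+\varphi)=1$ and $\varphi>\lambda$, so (EC.8.1) holds. The weight is therefore at most $1+\lambda\le2$.

*Case 2) Component 3.* The run contains at least $\ell/(nN)-1$ stars. Its weight is at most $2+\ell\varepsilon/n-\ell/(nN)\le2$.

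*Case 3) Component 4.* At most two blocks are incomplete, and each contributes at most 2. The multipliers of the complete blocks telescope, so these blocks contribute at most $\varepsilon\le1$.

*Case 4) Component 5.* The incomplete blocks again contribute at most 4. A complete group of $N$ blocks marked $\star v$ contributes $\varepsilon(1+\omega)$, where $\omega\le-1$ is the weight of a walk labelled $v$ in $\mathcal A$. This contribution is at most zero. Fewer than $2N$ complete blocks remain, and they contribute at most $2N\varepsilon\le2$.

Every run thus has weight at most 6, and Lemma 2 gives $g(\sigma)\le0$. Together with Parts 2 and 3 and Corollary 1, this proves the theorem. □
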